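# Template shape estimation: a short proof of the asymptotic bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual estimate of a template shape is the Fréchet mean of noisy data in a quotient space. Miolane, Holmes and Pennec showed that its asymptotic bias is $-\frac{\sigma^2}{2}H+O(\sigma^4)$, where $\sigma^2$ is the noise variance and $H$ is the mean curvature vector of the template's orbit. We give a short proof in the same generality. We differentiate the projection on the shape space twice, and we compare the Fréchet mean with an ordinary mean through one inequality. The proof uses neither the density of the shapes nor the curvature tensor, and it needs only four moments of the noise.

## Introduction

Two objects have the same shape when a change of pose carries one onto the other [9]. The objects may be landmarks on a skull, atoms of a protein or contours of an organ. In each case, an analysis typically begins by aligning the data and averaging them. The average is meant to recover a *template*, of which the data are noisy copies.

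Does it recover the template when the sample is large? In general it does not, because the alignment converts part of the noise into a systematic change of shape. Miolane, Holmes and Pennec [13] computed this change for small noise. This paper derives their formula by an elementary argument.

### Related work

**Shapes of landmarks and signals.** Lele [11] showed that the Procrustes estimate of mean form is inconsistent. Miolane and Pennec [14] studied the bias for quotients of flat spaces. Devilliers, Allassonnière, Trouvé and Pennec treated Hilbert spaces, where they proved inconsistency [4] and a linear growth of the bias at large noise [5].

**Abstract shape spaces.** The theorem that we reprove is Theorem 2 of [13]; see also the exposition [12]. The proof in [13] is the only one we know in this generality. It expands the squared distance and the measure of each nearby orbit in terms of curvature tensors. It then integrates along the orbits to expand the density of the shapes, and integrates again to get their mean. Along the way, it identifies the logarithm of the Fréchet mean with the mean of the logarithms. In a curved shape space these agree only approximately.

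**Mean curvature as a drift.** The tension field of a Riemannian submersion is minus the mean curvature of its fibers. This goes back to Eells and Sampson [6], and it explains the drift of a projected Brownian motion [2, 10]. Our identity (7) is this classical fact at one point. Taking the expectation of a Taylor polynomial, as in Lemma A, is the classical delta method.

**Means of concentrated distributions.** Karcher [8] studied the Fréchet mean of a distribution with small support. In that setting, Pennec [17, Theorem 5] expanded it around the mean of the logarithms. Our Lemma C is a coarser estimate of the same kind. It allows unbounded support and singular shapes, and has a direct proof.

### Contributions and outline

**Contributions.** Our contribution is a proof of the bias formula that bypasses the density of the shapes. It also justifies the passage to the Fréchet mean and the limit of infinitely many data. For completeness, we recover the density expansion of [13] by a separate argument.

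**Outline.** Section 1 sets up the model. Section 2 computes two examples and states the theorems. Appendix A contains the preliminaries, Appendix B proves the bias formula, and Appendix C treats the density.

## 1. Geometry of template shape estimation

### 1.1. Two running examples

We borrow the examples of [13]. In the first, $SO(2)$ rotates the plane, and the shape of a point is its distance $r$ to the origin. In the second, $SO(2)$ rotates the unit sphere about its polar axis, and the shape of a point is its distance $\theta$ to the north pole.

### 1.2. Differential geometry of the shape space

A Lie group $G$ acts properly and isometrically on a connected complete Riemannian manifold $M$ of dimension $m$. The shape space is $Q=M/G$, with projection $\pi$. We use two standard facts, which also underlie [13]; see [1, §§2–3] and [15].

- The formula $d_Q(\pi x,\pi x')=\inf_g d_M(x,g\cdot x')$ defines a distance on $Q$, and its closed balls are compact.
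- The principal shapes form an open subset $Q^*$. It is a Riemannian manifold whose distance is locally $d_Q$. Over $Q^*$, the map $\pi$ is a Riemannian submersion, and geodesics normal to the orbits project to geodesics.

Fix a template $Y\in M$ with principal shape $y=\pi(Y)$. Write $T_YM=T\oplus N$, where $T$ is tangent and $N$ is normal to the orbit $O_Y$. We identify $N$ with $T_yQ^*$ through $d\pi$. The second fundamental form of $O_Y$ at $Y$ and its mean curvature vector are
$$h(u,v)=(\nabla_uv)^\perp,\qquad H(Y)=\operatorname{Tr}h\in N .$$

Let $\operatorname{Log}$ be the Riemannian logarithm of $Q^*$ at $y$. It is smooth near $y$. We extend it to a Borel map $Q\to N$ with $|\operatorname{Log}w|=d_Q(y,w)$, for instance by choosing minimizing geodesics. Our results hold for every such extension.

### 1.3. Generative model

The data are obtained by giving the template a random pose $g_i\in G$ and adding noise at $g_i\cdot Y$. We carry the noise back to $T_YM$ by the isometry $g_i$, so that
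$$X_i=\operatorname{Exp}_{g_i\cdot Y}(dg_i\,\epsilon_i)=g_i\cdot\operatorname{Exp}_Y(\epsilon_i),\qquad i=1,\dots,n. \tag{1}$$
The $\epsilon_i$ are independent copies of a random vector $\epsilon\in T_YM$. We assume that, as $\sigma\to0$,
$$\mathbb E[\epsilon]=O(\sigma^4),\quad \mathbb E[\epsilon^{\otimes2}]=\sigma^2I+O(\sigma^4),\quad \mathbb E[\epsilon^{\otimes3}]=O(\sigma^4),\quad \mathbb E|\epsilon|^4=O(\sigma^4). \tag{2}$$

Appendix A.3 checks (2) for each version of the noise that appears in [13]:

- the Gaussian $\mathcal N(0,\sigma^2I)$ on the tangent space;
- the Riemannian Gaussian [16], for which $\operatorname{Exp}_Y\epsilon$ has density $C_\sigma^{-1}e^{-d_M^2(Y,x)/2\sigma^2}$, provided the normalizing constant $C_{\sigma_0}$ is finite for some $\sigma_0>0$;
- either of these truncated at three standard deviations, where $\sigma^2$ now denotes the variance per coordinate of the truncated tangent Gaussian.

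### 1.4. Estimating the template shape

A *Fréchet mean* of a random shape $W$ is a global minimizer of $z\mapsto\mathbb E\,d_Q^2(z,W)$. If this function is finite, it is continuous and has compact sublevel sets, so a minimizer exists. As in [13], the estimator is the Fréchet mean of the observed shapes:
$$\hat Y_n\in\operatorname*{argmin}_{z\in Q}\ \sum_{i=1}^n d_Q^2\big(z,\pi(X_i)\big).$$
If there are several minimizers, any measurable choice will do. The asymptotic bias is the value of $\mathbb E[\operatorname{Log}\hat Y_n]$ as $n\to\infty$.

The poses $g_i$ disappear under $\pi$. Thus $\operatorname{Log}\pi(X_i)=\psi(\epsilon_i)$, where
$$\psi=\operatorname{Log}\circ\,\pi\circ\operatorname{Exp}_Y:\ T_YM\to N .$$
This map is smooth near $0$, and the facts of Section 1.2 give
$$\psi(v)=v\ \text{ for small }v\in N,\qquad |\psi(v)|\le|v|\ \text{ for all }v\in T_YM. \tag{3}$$

## 2. Quantification of the asymptotic bias

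### 2.1. The bias on the examples

Write $v=(v_1,v_2)$, where $v_1$ is in the direction of increasing $r$ or $\theta$ and $v_2$ is tangent to the orbit. In the plane and on the sphere respectively,
$$\psi(v)=v_1+\frac{v_2^2}{2r}+O(|v|^3),\qquad \psi(v)=v_1+\frac{\cot\theta}{2}\,v_2^2+O(|v|^3).$$
The noise across the orbit averages to zero. The noise along the orbit enters through its square, and shifts the mean by $\sigma^2/(2r)$ or by $\frac{\sigma^2}{2}\cot\theta$. Both shifts equal $-\frac{\sigma^2}{2}H(Y)$. The general proof follows this computation.

### 2.2. The bias in the general case

**Theorem 1** (Theorem 2 of [13]). *Let the data follow model (1), with a principal template $Y$ and noise satisfying (2). Put $b=-\frac{\sigma^2}{2}H(Y)$. There is a constant $C$ such that, for all small $\sigma$:*

1. *every Fréchet mean $\hat Y$ of $\pi(X_1)$ satisfies $|\operatorname{Log}\hat Y-b|\le C\sigma^4$;*
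2. *almost surely, $\limsup_{n\to\infty}|\operatorname{Log}\hat Y_n-b|\le C\sigma^4$;*
3. *for every $n$, $\ |\mathbb E[\operatorname{Log}\hat Y_n]-b|\le C(\sigma^4+\sigma^2/n)$.*

*In particular, as $n\to\infty$,*
$$\operatorname{Bias}(\hat Y,Y)=-\frac{\sigma^2}{2}H(Y)+O(\sigma^4).$$

*Proof.* See Appendix B. Lemma B shows that $\mathbb E\,\psi(\epsilon)=b+O(\sigma^4)$. Lemma C shows that passing from this ordinary mean to the Fréchet mean costs $O(\sigma^4)$. ∎

The formula in [13] carries an additional exponentially small term, which is absorbed in $O(\sigma^4)$.

The next result is the intermediate step of [13]. We do not use it to prove Theorem 1.

**Theorem 2** (Theorem 1 of [13]). *Let the noise be the untruncated Riemannian Gaussian, and let $q=\dim Q^*$. Uniformly for $z$ near $y$, the density of $\pi(X_1)$ with respect to the Riemannian measure of $Q^*$ is*
$$f(z)=\frac{e^{-d_Q^2(y,z)/2\sigma^2}}{(2\pi\sigma^2)^{q/2}}\Big(F_0(z)+\sigma^2F_2(z)+O(\sigma^4)\Big),$$
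*where $F_0$ and $F_2$ are smooth and independent of $\sigma$. Moreover $F_0(z)=(\det A_z)^{-1/2}$, where $A_z$ is the Hessian of $\frac12d_M^2(Y,\cdot)$ restricted to the orbit $\pi^{-1}(z)$, taken at the point closest to $Y$.*

*Proof.* See Appendix C. ∎

### 2.3. Limitations and extensions

**Beyond principal templates.** The hypothesis on $Y$ cannot be dropped. For a template at the origin of the plane, the bias is $\mathbb E|\epsilon|$, which is of order $\sigma$ [13].

**Beyond isotropic noise.** Replace $I$ in (2) by a fixed covariance $\Sigma$. The same proof gives the bias $\frac{\sigma^2}{2}\sum_{j,k}\Sigma^{jk}\partial_j\partial_k\psi(0)+O(\sigma^4)$.

**Beyond a unique mean.** We neither assume nor prove that the Fréchet mean is unique. Theorem 1 applies to all the global minimizers. It says nothing about local minima at which an alignment algorithm might stop.

## Conclusion

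The projection on the shape space is linear across the template's orbit and constant along it. These two properties force its Laplacian to be $-H$, and isotropic noise moves its mean by $\sigma^2/2$ times that Laplacian. The curvature and the singularities of the shape space affect the Fréchet mean only at order $\sigma^4$.

## Appendix A. Notation and preliminaries

### A.1. Notation

We write $|w|=d_Q(y,w)$ for $w\in Q$, and we identify a shape $z$ near $y$ with the vector $\operatorname{Log}z$. The symbols $D$ and $\Delta$ denote the ordinary derivative and Laplacian in a Euclidean space. Constants never depend on $\sigma$ or $n$.

### A.2. Taylor's formula in expectation

**Lemma A.** *Let $\epsilon$ be a Euclidean random vector satisfying (2). Let $\varphi$ be a Borel map, smooth near $0$, with $|\varphi(v)|\le C(1+|v|^4)$. Then*
$$\mathbb E\,\varphi(\epsilon)=\varphi(0)+\frac{\sigma^2}{2}\Delta\varphi(0)+O(\sigma^4). \tag{4}$$
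*The remainder depends on $\varphi$ only through $C$ and its $\mathcal C^4$ norm on a fixed ball around $0$.*

*Proof.* Let $P$ be the cubic Taylor polynomial of $\varphi$ at $0$. Then $|\varphi(v)-P(v)|\le C'|v|^4$ for *every* $v$: near $0$ by Taylor's theorem, and away from $0$ by the growth bound. Take expectations and use (2). ∎

### A.3. Gaussian noises satisfy (2)

A tangent Gaussian $\epsilon_0$, truncated or not, is rotation invariant and scales with $\sigma$. So it satisfies (2).

The corresponding Riemannian Gaussian is the law of $\epsilon_0$ reweighted by $J$, the Jacobian of $\operatorname{Exp}_Y$ inside the tangent cut locus, extended by $0$. That is,
$$\mathbb E\,P(\epsilon)=\mathbb E[(PJ)(\epsilon_0)]\,/\,\mathbb E[J(\epsilon_0)].$$
The function $J$ is smooth on a closed ball of some radius $s$, with $J(0)=1$ and $DJ(0)=0$. Let $P$ be a monomial of degree at most $4$.

The region $|v|>s$ contributes nothing in the truncated case, once $\sigma$ is small. In the untruncated case its contribution is exponentially small, because $C_{\sigma_0}<\infty$ and
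$$e^{-t^2/2\sigma^2}\le e^{-s^2/4\sigma^2}\,e^{-t^2/\sigma_0^2}\qquad(t\ge s,\ \sigma\le\sigma_0/2). \tag{5}$$
Lemma A, applied to $PJ\,\mathbf 1_{|v|\le s}$, therefore gives
$$\mathbb E[(PJ)(\epsilon_0)]=P(0)+\frac{\sigma^2}{2}\Delta(PJ)(0)+O(\sigma^4). \tag{6}$$
For $P=1$ this is $1+O(\sigma^2)$. For $P$ of positive degree, $\Delta(PJ)(0)=\Delta P(0)$. Dividing gives (2).

## Appendix B. Proof of Theorem 1: bias on the template shape

### B.1. The mean of the logarithms

**Lemma B.** $\ \mathbb E\,\psi(\epsilon)=-\frac{\sigma^2}{2}H(Y)+O(\sigma^4)$.

*Proof.* By (3), $D\psi(0)$ is the identity on $N$, and $D^2\psi(0)(e,e)=0$ for $e\in N$.

For $e\in T$, let $c(t)\in T_YM$ be the normal coordinates of the geodesic of $O_Y$ that leaves $Y$ with velocity $e$. Its initial acceleration in $M$ is $h(e,e)$, and the Christoffel symbols vanish at the origin. So $c''(0)=h(e,e)\in N$. The curve stays in the orbit, hence $\psi(c(t))=0$. Differentiating twice at $t=0$ gives
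$$D^2\psi(0)(e,e)+h(e,e)=0 .$$
Summing over orthonormal bases of $N$ and $T$, we obtain
$$\Delta\psi(0)=-H(Y). \tag{7}$$
Now apply Lemma A to $\psi$, using $\psi(0)=0$ and $|\psi(v)|\le|v|$. ∎

### B.2. From the mean of the logarithms to the Fréchet mean

**Lemma C.** *There is a constant $C$, depending only on $Q$ and $y$, with the following property. Let $W$ be a random shape, and put $\mu=\mathbb E[\operatorname{Log}W]$ and $m_k=\mathbb E|W|^k$. If $m_4<\infty$, every Fréchet mean $\hat Z$ of $W$ satisfies*
$$|\operatorname{Log}\hat Z-\mu|\le C\,(|\mu|^2+m_4).$$

*Proof.* Fix a closed ball $B\subset Q^*$ of center $y$ and radius $\rho$ inside the normal chart. Take it so small that $d_Q^2$ is smooth on $B\times B$ and $d_Q(z,z')\le2|z-z'|$ there. For $z\in B$ and $w\in Q$, put
$$R(z,w)=d_Q^2(z,w)-|z-\operatorname{Log}w|^2 .$$
We claim that, for some constant $K$, all $z,z'\in B$ and all $w\in Q$,
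$$|R(z,w)-R(z',w)|\le K|z-z'|\,\Big((|z|+|z'|)\,|w|^2+|w|^4\Big). \tag{8}$$

First let $w\in B$. The gradient of $d_Q^2(\cdot,w)$ at $y$ is $-2\operatorname{Log}w$, so $R$ and $\partial_zR$ vanish when $z=0$. Since $R$ is symmetric on $B\times B$, $R$ and $\partial_wR$ vanish when $w=0$. The second statement gives $|\partial_z^2R|\le K|w|^2$ by Taylor's theorem in $w$. The first then gives $|\partial_zR|\le K|z||w|^2$, which implies (8).

Now let $w\notin B$. The four distances whose squares occur in $R(z,w)-R(z',w)$ are at most $2|w|$. By the triangle inequality, the left side of (8) is at most $12|z-z'||w|\le12\rho^{-3}|z-z'||w|^4$. This proves the claim.

Put $e=|\operatorname{Log}\hat Z-\mu|$. We have $|\mu|\le m_2^{1/2}$. By Minkowski's inequality and the minimality of $\hat Z$,
$$|\hat Z|\le m_2^{1/2}+\big(\mathbb E\,d_Q^2(\hat Z,W)\big)^{1/2}\le2m_2^{1/2}.$$
Let $\delta=\min\{\rho^2/4,\,1/(2K)\}$. If $m_2\ge\delta$, then $e\le3m_2^{1/2}\le3\delta^{-3/2}m_4$ because $m_2^2\le m_4$, and we are done.

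Otherwise $\hat Z$ and $\mu$ lie in $B$, and $Km_2\le\frac12$. For $z\in B$,
$$\mathbb E\,d_Q^2(z,W)=|z-\mu|^2+\mathbb E|\mu-\operatorname{Log}W|^2+\mathbb E\,R(z,W).$$
The value at $\hat Z$ is at most the value at $\mu$. With (8) and $|\hat Z|\le|\mu|+e$, this gives
$$e^2\le\mathbb E\big[R(\mu,W)-R(\hat Z,W)\big]\le Ke\,\big((2|\mu|+e)\,m_2+m_4\big).$$
Absorbing the term $Km_2e^2$ on the left, we get $e\le2K(2|\mu|m_2+m_4)\le2K(|\mu|^2+2m_4)$. ∎

### B.3. Final result

Let $\mu=\mathbb E\,\psi(\epsilon)$. By Lemma B, $\mu=b+O(\sigma^4)$, and so $|\mu|^2=O(\sigma^4)$. Apply Lemma C to $W=\pi(X_1)$, for which $m_4\le\mathbb E|\epsilon|^4=O(\sigma^4)$ by (3). This proves statement 1.

Next apply Lemma C to the empirical distribution of the shapes. With $\mu_n=\frac1n\sum_i\psi(\epsilon_i)$, it gives
$$|\operatorname{Log}\hat Y_n-\mu_n|\le C\Big(|\mu_n|^2+\frac1n\sum_{i=1}^n|\epsilon_i|^4\Big).$$
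Statement 2 follows from the strong law of large numbers. Statement 3 follows by taking expectations, since $\mathbb E\mu_n=\mu$ and $\mathbb E|\mu_n|^2\le|\mu|^2+\mathbb E|\epsilon|^2/n$. ∎

## Appendix C. Proof of Theorem 2: density on shapes

The argument is Laplace's method; see [3, Theorem 3.1] for the analogous leading term around a Euclidean submanifold. Put $p=m-q$ and $O_z=\pi^{-1}(z)$. Since $\pi$ is a Riemannian submersion over $Q^*$,
$$f(z)=C_\sigma^{-1}\int_{O_z}e^{-d_M^2(Y,x)/2\sigma^2}\,dO_z(x).$$

### C.1. The part of the orbit near the template

We use the Morse lemma with parameters [7, Appendix C.6]. Suppose that $\phi(z,u)$ is smooth, that $\partial_u\phi(z,0)=0$, and that $\partial_u^2\phi(0,0)$ is positive definite. Then near $(0,0)$ there is a change of the variable $u$, smooth in $(z,u)$ and fixing $u=0$, after which $\phi(z,u)=\phi(z,0)+|u|^2$.

Choose coordinates $(z,u)\in N\times\mathbb R^p$ around $Y$ in which $\pi(z,u)=z$ and $(z,0)=\operatorname{Exp}_Yz$. The function $\phi=d_M^2(Y,\cdot)$ satisfies $\phi(z,u)\ge|z|^2=\phi(z,0)$. Its Hessian in $u$ at $(0,0)$ is twice the metric on $T$. So we may assume that $\phi=|z|^2+|u|^2$ on a product of small closed balls.

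Write $dO_z=a(z,u)\,du$ on this chart. By Lemma A in $\mathbb R^p$, the chart contributes
$$(2\pi\sigma^2)^{p/2}e^{-|z|^2/2\sigma^2}\Big(a(z,0)+\frac{\sigma^2}{2}\Delta_ua(z,0)+O(\sigma^4)\Big)$$
to the integral, uniformly in $z$.

### C.2. The rest of the orbit

The chart contains a ball of $M$ with center $Y$ and some small radius $s$. Let $|z|\le s/2$. By (5), the rest of the orbit contributes at most $e^{-s^2/4\sigma^2}I(z)$, where
$$I(z)=\int_{O_z}e^{-d_M^2(Y,x)/\sigma_0^2}\,dO_z(x).$$
This is exponentially small relative to $e^{-|z|^2/2\sigma^2}$, provided $I$ is bounded.

To bound $I$, let $|z'|\le s/2$. Since $Y$ is principal, $\operatorname{Exp}_Yz$ and $\operatorname{Exp}_Yz'$ have the same isotropy group as $Y$ [1, §§2.1, 2.3]. Hence
$$x=g\cdot\operatorname{Exp}_Yz\ \longmapsto\ x'=g\cdot\operatorname{Exp}_Yz'$$
is an equivariant diffeomorphism from $O_z$ onto $O_{z'}$. Its Jacobian is constant on $O_z$ and continuous in $(z,z')$, so it is bounded above and away from zero. The map moves points by at most $s$, so $d_M^2(Y,x')\le2d_M^2(Y,x)+2s^2$. It follows that
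$$I(z)\le C\int_{O_{z'}}e^{-d_M^2(Y,x')/2\sigma_0^2}\,dO_{z'}(x').$$
Averaging over $z'$ bounds $I(z)$ by a constant multiple of $C_{\sigma_0}$.

### C.3. Final result

Taking $P=1$ in (6) gives $C_\sigma=(2\pi\sigma^2)^{m/2}\big(1+\frac{\sigma^2}{2}\Delta J(0)+O(\sigma^4)\big)$. Dividing by $C_\sigma$ yields the expansion of $f$, with
$$F_0(z)=a(z,0),\qquad F_2(z)=\tfrac12\big(\Delta_ua(z,0)-a(z,0)\,\Delta J(0)\big).$$
In the coordinates $u$, the Hessian of $\phi/2$ at $u=0$ is the identity, and the metric of $O_z$ has determinant $a^2$. Therefore $\det A_z=a(z,0)^{-2}$. ∎
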